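# Universality of Fixed-Size Capsule Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Capsule layers are connected by routing algorithms that run for a chosen number $r$ of iterations. Peer, Stabinger and Rodríguez-Sánchez proved that bias-free *routing-by-agreement* and *EM-routing* cannot tell an input from its negative, and concluded that routing decreases expressivity. In this paper we show that routing iterations can replace all growth in width and depth. One fixed bias-free architecture with routing-by-agreement approximates every continuous odd map into the unit ball as $r$ grows, and a single bias removes the word "odd". One fixed architecture with EM-routing and biases approximates every 1-Lipschitz function $[-1,1]^n\to[0,1]$ within $\varepsilon$ in $O(\varepsilon^{-n}\log(1/\varepsilon))$ iterations. We also prove a lower bound that matches this number up to logarithmic factors, for parameters as large as $\exp(\mathrm{poly}(r))$. With a bounded number of iterations, no fixed architecture is universal.

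## 1 Introduction

A capsule [2] is a group of neurons that reports whether an entity is present (its *activation*) and how it is placed (its *pose*). Each capsule votes for the poses in the next layer, and an iterative algorithm decides how much each vote counts. The standard algorithms are *routing-by-agreement* (RBA) by Sabour et al. [3] and *EM-routing* by Hinton et al. [4].

Peer et al. [1] proved that negating the input of either algorithm negates all poses and preserves all activations. They read this as a loss of expressivity caused by routing, and proposed a bias term that breaks the symmetry. However, their proof applies equally to $r=1$, where the assignment is uniform and no routing takes place. It leaves open what the iterations themselves cost or contribute.

We isolate this contribution by freezing the architecture. Only the parameter values and the number of iterations may depend on the target and the accuracy. Without routing such a model is never universal. With routing, it is.

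The contributions of this paper are:

- One bias-free RBA architecture approximates every output pose that the symmetry of [1] permits. For a single output capsule, the limitation in [1] therefore cannot be strengthened, even at fixed size. With one biased capsule, the architecture is universal (Theorem 1).
- With the bias of [1], one EM architecture is universal, and its error on Lipschitz functions is $O((\log r/r)^{1/n})$ (Theorem 2). The proof shows that EM-routing can simulate a chaotic map.
- For both algorithms, every fixed architecture with parameters bounded by $\exp(\mathrm{poly}(r))$ has worst-case error $\Omega((r\log r)^{-1/n})$, with or without biases (Theorem 3 and Corollary 1).

Section 2 reviews earlier work. Section 3 gives the constructions, first for RBA and then for EM-routing. Section 4 proves the lower bounds, and Section 5 discusses what remains open.

## 2 Related Work

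Sabour et al. [3] observed in experiments that more iterations increase capacity. Paik et al. [6] and Mitterreiter et al. [7] found little benefit from routing in trained networks. Ye et al. [8] studied the convergence of RBA. Gritzman [5] added a floor to the variances of EM-routing, and the experiments in [1] use his version. We know of no earlier theorem that bounds the approximation error of a capsule network in terms of $r$.

Maiorov and Pinkus [9] obtained universal networks of fixed size from a specially built activation function. Shen et al. [10] used floors and exponentials to look up function values stored in real parameters. Yarotsky [11] gave elementary activations that are universal at fixed size, and proved that piecewise Pfaffian activations, which include the usual ones, are not. Zhang et al. [12] reached error $O(r^{-1/n})$ by composing one fixed-size ReLU network $r$ times. Abadie et al. [13] treat recurrent networks, and [14] gives sharp trade-offs for looped networks. In [12–14] the iterated map is a neural network designed for the purpose. In a capsule layer it is a prescribed clustering step that always starts from the uniform assignment, so those constructions do not apply.

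Several of our tools are borrowed. Lemma 2 adapts the look-up of [10, 11] and the median trick of Lu et al. [15]. Reading stored digits by iterating a map goes back at least to Koiran and Sontag [16]. Obtaining products from finite differences is standard [11], as is deriving approximation lower bounds from the VC dimension. The main new steps are the simulations inside the routing loops, Lemmas 4 and 8.

## 3 Universality of fixed-size capsule networks

In this section we give a formula of fixed size that approximates any continuous function. We then show that each routing algorithm can evaluate it.

### 3.1 Notation

Inputs lie in $Q=[-1,1]^n$, with the maximum norm. We write $L(t)=1/(1+e^{-t})$, and $e_1,e_2,\dots$ for the coordinate vectors. A layer has $I$ children $i$ and $J$ parents $j$, and is fully connected. An *architecture* fixes the number of layers and the number and dimensions of the capsules. All layers use the same $r$.

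**Algorithm 1 (RBA).** Child $i$ with pose $u_i$ votes $\hat u_{j|i}=W_{ij}u_i$. Start with $y_j=0$ and repeat $r$ times:

$$
c_{ij}=\frac{\exp\langle y_j,\hat u_{j|i}\rangle}{\sum_k\exp\langle y_k,\hat u_{k|i}\rangle},\qquad
s_j=\sum_i c_{ij}\hat u_{j|i}+\mathrm{bias}_j,
$$

$$
v_j=\mathrm{sq}(s_j)=\frac{\|s_j\|\,s_j}{1+\|s_j\|^2},\qquad y_j\leftarrow y_j+v_j .
$$

The output pose is the last $v_j$, and the activation is its Euclidean norm. The numbers $\langle y_j,\hat u_{j|i}\rangle$ are the usual routing logits. The coordinates of $x\in Q$ may be distributed over the input capsules in any way.

**Algorithm 2 (EM-routing).** Child $i$ has a $4\times4$ pose $M_i$ and an activation $a_i$. It votes $V_{ij}=M_iW_{ij}$. Start with $R_{ij}=1/J$ and repeat the following steps $r$ times, where $h$ runs over the 16 entries.

*M-step:*

$$
m_j=\sum_i a_iR_{ij},\quad \omega_{ij}=\frac{a_iR_{ij}}{m_j},\quad \mu_j=\sum_i\omega_{ij}V_{ij},\quad \tau_j^h=\sum_i\omega_{ij}(V_{ij}^h-\mu_j^h)^2,
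$$

$$
a_j'=L\Big(\theta_j+\kappa_jm_j-\frac{\lambda m_j}{2}\sum_h\log(1+\tau_j^h/\eta)\Big).
$$

*E-step:*

$$
\log p_{ij}=-\frac12\sum_h\Big[\log(1+\tau_j^h/\eta)+\frac{(V_{ij}^h-\mu_j^h)^2}{\eta+\tau_j^h}\Big],\qquad R_{ij}=\frac{a'_jp_{ij}}{\sum_k a'_kp_{ik}} .
$$

The outputs are the pose $\mu_j+\mathrm{bias}_j$ and the activation $a_j'$ from the last M-step.

This is the algorithm stated in [1], with a constant $\lambda>0$ and the variance floor $\eta>0$ of [5]. Both constants are arbitrary and fixed. We have substituted $\theta_j=\lambda\beta_a$ and $\kappa_j=-16\lambda(\beta_u+\frac12\log\eta)$ for the two learned scalars of capsule $j$. Peer et al. add $\mathrm{bias}_j$ to every vote for $j$. That only shifts $\mu_j$, so we add it at the end. The coordinates of $x$ are entries of the input poses, any remaining entries are zero, and the input activations are 1.

**Lemma 1.** *Fix an architecture for either algorithm, and let $r\ge2$. Suppose that the parameters, the input entries and, for EM-routing, the logarithms of the input activations are bounded in absolute value by $B\ge3$. Then the outputs, including the logarithms of EM activations, are computed by $O(r)$ operations on numbers of size $(rB)^{O(1)}$. The operations are sums, products, Euclidean norms, $\log(1+e^t)$, $\exp$ on $(-\infty,C]$ and $\log$ on $[1/C,\infty)$, for a constant $C$.*

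*Extend $\exp$ and $\log$ as constants beyond these domains. For a constant $C'$, perturbing the inputs, the parameters and the result of each operation by at most $\xi\le(rB)^{-C'r}$ changes the outputs by at most $(rB)^{C'r}\xi$.*

*Proof.* Store $a_i$, $a_j'$ and $R_{ij}$ as logarithms. Every normalization, activation and division can be written with

$$
\log(e^u+e^v)=u+\log(1+e^{v-u}),\qquad \log L(t)=-\log(1+e^{-t}),\qquad 1/t=e^{-\log t}.
$$

The last identity is needed only for $t\ge\min(1,\eta)$.

Votes, means and variances are polynomially bounded in $B$, and $m_j\le I$. Hence $\log a_j'$, $\log p_{ij}$ and $\log R_{ij}$ are polynomially bounded in every iteration. In RBA we have $\|y_j\|\le r$. While all errors are at most 1, each operation multiplies the largest error by at most $(rB)^{O(1)}$. The last claim follows by induction. ∎

### 3.2 A formula of fixed size

Let $K\ge1$, $N\ge8K$ and $q\ge16$ be integers. Put $D=(3K)^n$ and $\gamma=1/(8n+4)$. Call a real number *safe* if its distance from $\mathbb Z$ is at least $\gamma$. For $\ell=0,\dots,2n$ and $t\in[-1,1]$, define

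$$
z_\ell(t)=\Big(N+\frac{\ell}{4n+2}\Big)\exp\frac{K(t+1)}{N}.
$$

The exponential factor lies in $[1,e^{1/4}]$, and $e^u\le1+1.14u$ on $[0,\frac14]$. Thus $N\le z_\ell<N+3K$ and $z_\ell'\ge K$.

Routing will supply two kinds of functions.

- *Staircases* are functions $S_\ell$ with $|S_\ell(t)-\lceil z_\ell(t)\rceil|\le q^{-4D}$ whenever $z_\ell(t)$ is safe.
- A *decoder* is a function $P$ with the following property. For each $u\in[0,1]$ there is $p(u)\in[0,1)$ such that $|P(y)-u|\le8/q$ whenever $0\le y\le q^D$ and $\operatorname{dist}(y-p(u),\mathbb Z)\le2/q$.

**Lemma 2.** *Let $h:Q\to[0,1]$ be continuous. Given staircases and a decoder, there are $w_0,\dots,w_{2n}\in[0,1)$ such that*

$$
\Phi(x)=\operatorname*{median}_{0\le\ell\le2n}P\big(w_\ell\,q^{k_\ell(x)}\big),\qquad k_\ell(x)=\sum_{i=1}^n(3K)^{i-1}\big(S_\ell(x_i)-N-1\big),\tag{1}
$$

*has the following property. For every $x\in Q$ there is $x'\in Q$ with $\|x-x'\|_\infty\le1/K$ and $|\Phi(x)-h(x')|\le8/q$.*

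*Proof.* For $\ell>\ell'$ we have $2\gamma\le z_\ell(t)-z_{\ell'}(t)\le0.65$. So for each $t$, at most one $z_\ell(t)$ is unsafe. Call $\ell$ *good* for $x$ if all $z_\ell(x_i)$ are safe. Every $x$ has at least $n+1$ good indices.

Fix $\ell$. To each $x$ for which $\ell$ is good, assign the integer

$$
k=\sum_i(3K)^{i-1}\big(\lceil z_\ell(x_i)\rceil-N-1\big)\in\{0,\dots,D-1\}.
$$

Points with the same $k$ are within $1/K$ of each other. For each $k$ that occurs, choose such a point $x^{(k)}$ and set $d_k=\lfloor q\,p(h(x^{(k)}))\rfloor$. Set $d_k=0$ otherwise, and let $w_\ell=\sum_{k<D}d_kq^{-k-1}$.

Modulo 1, the number $w_\ell q^k$ is within $1/q$ of $p(h(x^{(k)}))$. Moreover $|k_\ell(x)-k|\le Dq^{-4D}\le q^{-3D}$, so $|w_\ell q^{k_\ell(x)}-w_\ell q^k|\le1/q$. Therefore term $\ell$ of (1) is within $8/q$ of $h(x^{(k)})$.

The values of $h$ within distance $1/K$ of $x$ form an interval. A majority of the terms lie within $8/q$ of this interval, and hence so does the median. ∎

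A median can be computed by sorting, using $\max(u,v)=(u+v+|u-v|)/2$. Thus (1) consists of $O(n^2)$ *gates*: affine maps, exponentials, absolute values, staircases and decoders. Their wiring depends only on $n$.

### 3.3 Routing-by-agreement

In this subsection $r$ is fixed before any limit is taken, and hidden capsules have dimension 3. A finite list of continuous functions of $x$, called *registers*, is *available* at a layer if the following holds. With suitable weights, linear forms in the outputs of that layer approximate all the registers simultaneously, uniformly on $Q$ and arbitrarily well.

A zero vote has logit zero and contributes nothing. Constructions that use disjoint children and parents can therefore share a layer, and each depends on the others only through the known number $J$.

**Lemma 3.** *If registers $a_j,p_j,p_j'$ are available, then one bias-free layer makes all $|a_j|p_j$ and $|a_j|p'_j$ available. They are read from the first two coordinates of parent $j$.*

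*Proof.* Fix approximating linear forms and give them the names of the registers. Choose weights such that

$$
\frac1J\sum_i\hat u_{j|i}=(\delta^2p_j,\ \delta^2p'_j,\ \delta a_j),
$$

where the three rows of each $W_{ij}$ are proportional to $\delta^2,\delta^2,\delta$. All logits are $O(\delta)$, so $c_{ij}=1/J+O(\delta)$ in every iteration. Thus $\|s_j\|=\delta(|a_j|+O(\delta))$. The first two coordinates of $\delta^{-3}v_j$ tend to $|a_j|p_j$ and $|a_j|p'_j$ as $\delta\to0$. ∎

The next lemma uses the fact that a child can change its parent only after a whole number of iterations.

**Lemma 4.** *Let $\theta\in\mathbb R$ and $J\ge3$. Suppose that five children hold $1$, $1$, $(z,1)$, $(p,1)$ and $1$. There are bias-free weights, depending on a number $M$, for which a multiple of one output coordinate converges as $M\to\infty$ to*

$$
\frac1{J-1+\exp(p+\theta\lceil z\rceil)} .
$$

*The convergence is uniform for bounded $p$ and safe $z\in[0,r-2]$.*

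*Proof.* Use the following votes, each of which is linear in the contents of its child.

| child | parent 1 | parent 2 | parent 3 |
|---|---|---|---|
| pulse | $M^6e_1$ | $M^7e_1$ | $0$ |
| drive | $Me_2$ | $0$ | $0$ |
| switch | $M^2(e_2-ze_1)+M^3e_3$ | $0$ | $0$ |
| reader | $pe_1+\theta e_2$ | $0$ | $M^{-2}e_1$ |
| carrier | $0$ | $0$ | $M^{-1}e_2$ |

Write $y=y_1=(y^1,y^2,y^3)$.

*Start.* The first iteration gives $y=e_1+O(M^{-3})$ with $y^2>0$. From then on, the pulse has logit at least $M^7/2$ for parent 2 and at most $rM^6$ for parent 1. Its contribution to $s_1$ is exponentially small.

*Counting.* We claim that for $0\le k\le\lceil z\rceil$, after $k+1$ iterations,

$$
y=e_1+ke_2+O(1/M),\qquad y^2>0,\qquad y^3=O(M^{-3}).
$$

This holds for $k=0$. Suppose it holds for some $k<\lceil z\rceil$. The switch then has logit $M^2(k-z)+O(M)\le-\gamma M^2/2$ for parent 1, so its contribution is exponentially small. The drive has a positive logit, and hence a coupling $c\ge1/J$. Therefore $s_1=cMe_2+O(1)$, with an exponentially small third coordinate. This gives $v_1=e_2+O(1/M)$ and proves the claim for $k+1$.

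*Stopping.* At $k=\lceil z\rceil$ the logit of the switch is at least $\gamma M^2/2$. Now $s_1=M^3e_3+O(M^2)$, so $v_1=e_3+O(1/M)$. In all later iterations the logit is at least $M^3/2$ and the same estimate holds.

Since $\lceil z\rceil+1\le r-1$, the last iteration starts with $y^1=1+O(1/M)$ and $y^2=\lceil z\rceil+O(1/M)$. The reader's logit for parent 1 tends to $p+\theta\lceil z\rceil$, and its other logits tend to 0. Its coupling $c^*$ to parent 3 thus tends to the claimed expression. The carrier's coupling tends to $1/J$. Hence $s_3=M^{-2}c^*e_1+M^{-1}(1/J+o(1))e_2$, and the first coordinate of $JM^3v_3$ is $c^*+o(1)$. ∎

**Lemma 5.** *For all $n,d$ there is a stack of $\mathrm{poly}(n,d)$ bias-free capsules with the following property. Let $h:Q\to\mathbb R^d$ be continuous, let $\xi>0$, and let $r$ be sufficiently large. Then there is a continuous odd map $G:\mathbb R^{n+1}\to\mathbb R^d$ with $\|G(u,1)-h(u)\|\le\xi$ on $Q$, such that $G(u,e)$ is available after the stack whenever $u_1,\dots,u_n,e$ are available before it.*

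*Proof.* Use the register $e$ wherever a constant 1 is needed, and suppose first that $e=1$. Lemma 3 then copies registers, including $e$, forms affine combinations and takes absolute values. It also prepares the five children of Lemma 4, and carries the other registers alongside them.

After a shift and a change of signs, Lemma 4 gives $L(p+\theta\lceil z\rceil)$. With $z=\frac12$ and $\theta=0$ this is $L(p)$, from which we obtain $e^p=\lim_{R\to\infty}e^RL(p-R)$. With $p=0$ we use

$$
\big(4L(\theta\lceil z\rceil)-2\big)/\theta\to\lceil z\rceil\qquad(\theta\to0).
$$

A small $\theta$, followed by a large $M$, gives a continuous function $\Gamma$ on $\mathbb R$ that is within $q^{-4D}$ of $\lceil z\rceil$ at all safe $z\in[0,r-2]$.

Take $N=8K$ and $r\ge q^D+2$. Then $S_\ell=\Gamma\circ z_\ell$ are staircases, and $P(y)=2(y-\Gamma(y))+\frac32$ is a decoder with $p(u)=\frac14+\frac u2$. Rescale each coordinate of $h$ to $[0,1]$ and apply Lemma 2 with large $K$ and $q$. Each gate takes a bounded number of layers. All gates are continuous, so sufficiently accurate exponentials give total error at most $\xi$.

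Now fix all these choices and let $e$ be arbitrary. The resulting map $G$ is composed of linear maps, maps $(a,p)\mapsto|a|p$, and bias-free RBA layers with fixed weights. All of them are continuous and odd, the last by [1, Lemma 4]. By continuity, approximations of $(u,e)$ yield approximations of $G(u,e)$. ∎

**Theorem 1.** *For all $n,d$ there is an RBA architecture with $\mathrm{poly}(n,d)$ capsules and one output capsule, of dimension $d$, with the following property. Let $g:Q\to\mathbb R^d$ be continuous with $\|g\|\le1$, and let $\varepsilon>0$. For every sufficiently large $r$ there are parameters for which the output pose is within $\varepsilon$ of $g$ on $Q$. Only one capsule has a nonzero bias. If $g$ is odd, none has.*

*Proof.* The function $\mathrm{sq}$ is an odd Lipschitz homeomorphism onto the open unit ball. So there is a continuous $\tilde g$ with $\|\mathrm{sq}\circ\tilde g-g\|\le\varepsilon/2$. If $g$ is odd, we may take $\tilde g$ odd and zero near the origin. A layer with one parent has all couplings equal to 1, so it suffices to make a good approximation of $\tilde g$ available.

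Let $g$ be odd. We use the signs of the inputs in place of the missing constant. Two layers of Lemma 3 produce first $|x_i|x_i$ and then $u_i=|x_i|^3x_i$. The map $x\mapsto u$ is an odd homeomorphism of $Q$.

In the second layer, add for each $i$ a parent whose only vote is $M|x_i|x_ie_1$, cast by a separate child. Its logit is nonnegative, so its coupling is at least $1/J$. Its output $t_ie_1$ therefore satisfies $|t_i|\le1$. As $M\to\infty$, we have $t_i\to\operatorname{sign}x_i$ uniformly away from $x_i=0$.

Next, run $n$ copies of the stack of Lemma 5 side by side, on the registers $(u,t_i)$. Beside them, pass each $u_i$ through $a\mapsto|a|a$ in every layer. One more layer of Lemma 3 makes

$$
\sum_{i=1}^n|x_i|^m\,G(u,t_i)\tag{2}
$$

available, where $m$ is a power of two that depends only on the architecture.

Choose $G$ for the continuous odd target $h(u)=\tilde g(x)/\sum_i|x_i|^m$, with $h(0)=0$. Since $G(u,-1)=-G(-u,1)$, both $G(u,1)$ and $G(u,-1)$ are within $\xi$ of $h(u)$. The map $G$ is bounded on $Q\times[-1,1]$ independently of the $M$ used for $t_i$, and $|x_i|^m$ is small near $x_i=0$. For large $M$, the sum (2) is therefore within $(n+1)\xi$ of $\tilde g$ on all of $Q$. A small $\xi$ completes the odd case.

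For general $g$, give one first-layer capsule a nonzero bias and no votes. This makes the constant 1 available. Use one copy of the stack, with $e=1$ and $h(u)=\tilde g(x)$, and replace (2) by $G(u,1)$. Spare capsules receive zero votes, so one architecture serves both cases. ∎

By [1], every output pose of every bias-free RBA network is a continuous odd map into the unit ball. The architecture of Theorem 1 thus approximates all such poses of dimension $d$, whatever the size of the networks that produce them.

### 3.4 EM-routing

The RBA decoder spends one iteration on each of its $q^D$ periods. For EM-routing we build a decoder with exponentially many periods in $r$.

We also track the size of the parameters. A quantity is *moderate* if its absolute value is at most $\exp(r^C)$, where $C$ does not depend on $r$, the target or the accuracy. Sums, products and $r$-th powers of moderate quantities are moderate. In Lemmas 6–8, $\delta>0$ is small and $O(\cdot)$ hides a moderate factor that does not depend on $\delta$. The parameters are moderate whenever $1/\delta$ is.

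Each hidden pose will have the columns $(cX,\ *,\ e_\rho,\ e_1)$. The vector $X\in\mathbb R^4$ is its *content*, which is moderate, and a scalar $z$ is stored as $X=ze_1$. The factor $c>0$ is a known scale with $1/c$ moderate, which the next weights undo. The second column is never read. The last two columns receive no votes and are set by the bias. A child can thus vote any linear combination of $X$, $e_\rho$ and $e_1$ in any column.

**Lemma 6.** *Suppose that all votes are $O(\delta)$, and let $A=\sum_ia_i$. In every iteration,*

$$
\omega_{ij}=\frac{a_i}{A}\big(1+O(\delta^2)\big),\qquad \mu_j=\sum_i\frac{a_i}{A}V_{ij}+O(\delta^3).
$$

*If $\kappa_j=0$, then also $\log a_j'=\log L(\theta_j)+O(\delta^2)$.*

*Proof.* All means are $O(\delta)$ and all variances are $O(\delta^2)$, which gives the last claim. It also gives $p_{ij}=1+O(\delta^2)$, so that $R_{ij}=(a_j'/\sum_ka_k')(1+O(\delta^2))$ after each E-step. The first factor does not depend on $i$ and cancels in $\omega_{ij}$. ∎

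If the children have known constant activations, one layer can therefore form any linear combinations of their contents and constant columns, at scale $c=\delta$. It can also prescribe the activations of the parents. We call this a *linear layer*.

**Lemma 7.** *Let $r,J\ge2$. Suppose that child $0$ has activation $\delta$, content $X$ and third column $e_\rho$. Suppose that there are other children, all with activation $\frac12$. Up to $O(\delta)$, one layer copies the contents of the other children and creates the content $L(X_\rho/\eta-\log(J-1))$, all with activation $\frac12$.*

*Proof.* Set all $\theta_j=\kappa_j=0$. Child 0 votes $(e_1,X,0,0)$ for parent 1 and $(0,X+e_\rho,0,0)$ for every other parent. The other children vote zero for parent 1. They send their contents to the remaining parents, in column 1 and at scale $\delta$.

Suppose that $R_{ij}\ge1/(2J)$ for all $i\ne0$, as is true initially. Then $\omega_{0j}$, $\mu_j$ and $\tau_j^h$ are all $O(\delta)$. Hence

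$$
a'_j=\tfrac12+O(\delta),\qquad p_{ij}=1+O(\delta)\ \ (i\neq0),\qquad p_{0j}=e^{-\|V_{0j}\|^2/(2\eta)}(1+O(\delta)).
$$

So $R_{ij}=(1+O(\delta))/J$ for $i\ne0$, and the assumption persists. Since $\|X+e_\rho\|^2-\|X\|^2-1=2X_\rho$, we also have

$$
R_{01}=\frac{1}{1+(J-1)e^{-X_\rho/\eta}}+O(\delta).
$$

All masses $m_j$ equal $(I-1)/(2J)+O(\delta)$. The first column of $\mu_1$ is $\delta R_{01}e_1/m_1$, and the first columns of the other means are the required copies. ∎

In the next lemma, two groups of parents compete for the children. The imbalance between them is the state of a dynamical system.

**Lemma 8.** *Let $c_1,\dots,c_4$ be moderate constants, and define*

$$
F(\zeta)=(c_1\zeta+c_2)\,L(c_3-c_4\zeta),\qquad \zeta_0=0,\qquad\zeta_{t+1}=F(\zeta_t)+\alpha.\tag{3}
$$

*Suppose that $I\ge2$, that all children have activation $\delta$, and that one has the scalar content $\alpha$. Up to $O(\delta)$, three layers copy all contents and create the content $\zeta_r$, all with activation $\frac12$.*

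*Proof.* Split the parents of the first layer into two equal groups, labelled $+$ and $-$. The child holding $\alpha$ votes $c_0\sqrt\delta\,(\alpha\mp1)$ in entry $(1,2)$ for each parent of group $\pm$. For now, all other votes are zero. Choose the constant $c_0$ so that the unweighted variance of the $I$ votes is

$$
\bar\tau_\pm=\eta\delta(\alpha\mp1)^2/2 .
$$

Parents in one group behave identically. Since the total mass is $I\delta$, the masses at an M-step can be written as

$$
m_\pm=\frac{I\delta}{J}(1\pm\delta\zeta),
$$

with $\zeta=0$ initially. As $\zeta$ is an affine function of either mass, we can choose $\theta_\pm$ and $\kappa_\pm$ such that

$$
\theta_\pm+\kappa_\pm m_\pm=c_4\zeta-c_3\pm\delta(c_1\zeta+c_2).
$$

The variance term in the activation is $O(\delta^2)$, because masses and variances are both $O(\delta)$. Also $(\log L)'(t)=L(-t)$ and $|(\log L)''|\le\frac14$. For moderate $\zeta$ it follows that

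$$
\tfrac12\log(a'_+/a'_-)=\delta F(\zeta)+O(\delta^2).\tag{4}
$$

Lemma 6, with $\sqrt\delta$ in place of $\delta$, gives $\omega_{ij}=(1+O(\delta))/I$. Writing $\bar V_\pm$ for the unweighted mean vote, we obtain

$$
\log p_{i\pm}=-\frac{\bar\tau_\pm+(V_{i\pm}-\bar V_\pm)^2}{2\eta}+O(\delta^2),\qquad \frac1I\sum_i\log p_{i\pm}=-\frac{\bar\tau_\pm}\eta+O(\delta^2).
$$

Put $\Delta_i=\frac12\log\frac{a'_+p_{i+}}{a'_-p_{i-}}=O(\delta)$. The E-step gives $R_{i\pm}=(1\pm\tanh\Delta_i)/J$. The next state is therefore

$$
\zeta'=\frac1{\delta I}\sum_i\tanh\Delta_i=F(\zeta)+\frac{\bar\tau_--\bar\tau_+}{2\eta\delta}+O(\delta)=F(\zeta)+\alpha+O(\delta).
$$

The orbit (3) is moderate up to time $r$, because $|F(\zeta)|\le|c_1\zeta|+|c_2|$. Within distance 1 of this orbit, $F'$ is moderate. By induction, the state at the last M-step is $\zeta_{r-1}+O(\delta)$. By (4), the output activations satisfy

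$$
\frac{a'_+-a'_-}{a'_++a'_-}=\delta F(\zeta_{r-1})+O(\delta^2).\tag{5}
$$

Now add votes in column 1 that copy the contents at a scale $\delta'\ll\delta$. By Lemma 1 we can choose $\delta'$, with $1/\delta'$ moderate, such that each $\log a'_j$ changes by at most $\delta^2$. Lemma 6 still applies, so the copied contents have error $O(\delta)$.

In the second layer, use Lemma 6 with $\theta_j=\kappa_j=0$. By (4), the activations of its children agree up to a factor $1+O(\delta)$, so it can copy their contents. One further parent receives the vote $\pm\delta e_1$ in column 1 from each child of group $\pm$. By (5), its mean is $\delta^2(F(\zeta_{r-1})+O(\delta))e_1$. A linear layer then adds $\alpha$. ∎

Two choices of $F$ supply the functions of Section 3.2. Below, "large $r$" means larger than a constant that depends only on $n$.

**Lemma 9.** *Let $r$ be large, $N=\lceil r/2\rceil\ge8K$ and $q^D\le2^{r/4}$. In (3), take $F(\zeta)=\zeta L(r^3(1-\zeta))$ and $\alpha=1/z_\ell(t)$. Then the functions $S_\ell(t)=r-z_\ell(t)\zeta_r$ are staircases with values in $[0,r]$.*

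*Proof.* For $\zeta\ge0$ we have $0\le F(\zeta)\le\zeta$. Hence $0\le\zeta_r\le r\alpha$, which gives the range.

Let $z=z_\ell(t)$ be safe and put $T=\lceil z\rceil$, so that $r/2\le T<r$. If $F$ is replaced by $\zeta\mathbf 1_{\zeta<1}$, the orbit is $0,\alpha,\dots,T\alpha,\alpha,2\alpha,\dots$. Its value at time $r$ is $(r-T)\alpha$.

This orbit stays at distance at least $\gamma/r$ from 1. Within distance $\gamma/(2r)$ of each orbit point, the replacement is 1-Lipschitz and differs from $F$ by at most $3e^{-\gamma r^2/2}$. By induction, the two orbits differ by at most $3re^{-\gamma r^2/2}$. Therefore

$$
|S_\ell(t)-T|\le3r^2e^{-\gamma r^2/2}\le2^{-r}\le q^{-4D}.\qquad∎
$$

**Lemma 10.** *Let $r$ be large and $\pi q^D\le2^{r/4}$. There are moderate $c_1,\dots,c_4$ for which (3), with $\alpha=3(\pi y/2^r)^2-c_2/2$, defines a decoder $P(y)=\zeta_r$.*

*Proof.* Put $\nu=2^{-r^2}$ and

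$$
c_1=16/\nu,\qquad c_2=32/\nu^2-16/\nu,\qquad c_3=0,\qquad c_4=\nu .
$$

In this proof the constants in $O(\cdot)$ are absolute. For $|\zeta|\le2$ we have $L(-\nu\zeta)=\frac12-\frac{\nu\zeta}4+O(\nu^3)$, and hence

$$
F(\zeta)-c_2/2=H(\zeta)+O(\nu),\qquad H(\zeta)=4\zeta(1-\zeta).
$$

Let $0\le y\le q^D$ and $a=(\pi y/2^r)^2$, so that $a^2\le8^{-r}$. The numbers $\chi_t=\sin^2(2^t\sqrt a)$ satisfy $\chi_{t+1}=H(\chi_t)$ and $\chi_t\le4^ta$. As long as $|\zeta_t|\le2$, the shifted orbit $\psi_t=\zeta_t+a$ satisfies

$$
\psi_{t+1}=H(\psi_t)+8a\psi_t-4a^2+O(\nu).
$$

Let $E_t=|\psi_t-\chi_t|$. Then $E_0\le a^2$, and as long as $E_t\le\frac18$,

$$
E_{t+1}\le(4+4E_t+8a)E_t+8a\chi_t+4a^2+O(\nu)\le5E_t+12\cdot4^ta^2+O(\nu).
$$

By induction, $E_t\le5^t(13a^2+O(\nu))\le14(5/8)^r$ for all $t\le r$. Thus

$$
|\zeta_r-\sin^2\pi y|\le15(5/8)^r\le1/q .
$$

Since $\sin^2\pi y$ is $\pi$-Lipschitz with period 1, $P$ is a decoder with $p(u)=\pi^{-1}\arcsin\sqrt u$. ∎

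**Theorem 2.** *For every $n$ there are an EM architecture with biases and $\mathrm{poly}(n)$ capsules, and a constant $C=C(n,\lambda,\eta)$, with the following property. Let $f:Q\to[0,1]$ be continuous and $0<\varepsilon\le\frac12$. Let $K$ be a positive integer such that $|f(x)-f(x')|\le\varepsilon/4$ whenever $\|x-x'\|_\infty\le1/K$. For every*

$$
r\ge CK^n\log(1/\varepsilon)
$$

*there are parameters, bounded by $\exp(r^C)$, for which the output activation is within $\varepsilon$ of $f$ on $Q$. In particular, $O(\varepsilon^{-n}\log(1/\varepsilon))$ iterations suffice if $f$ is 1-Lipschitz.*

*Proof. The last layer.* It has one parent, with $\kappa=0$ and $L(\theta)=1-\varepsilon/4$, and $I\ge2$ children of activation $\frac12$. One child votes a number $z$ in one entry, and the others vote zero. The output activation is

$$
\varphi(z)=L\Big(\theta-\frac{\lambda I}4\log\Big(1+\frac{(I-1)z^2}{\eta I^2}\Big)\Big).
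$$

The Lipschitz constant of $\varphi$ is bounded independently of $\varepsilon$. The function decreases from $1-\varepsilon/4$ to $\varepsilon/4$ on an interval $[0,Z]$ with $Z\le\varepsilon^{-O(1)}$.

Clip $f$ to $[\varepsilon/4,1-\varepsilon/4]$, call the result $\tilde f$, and let $h=\varphi^{-1}(\tilde f)/Z$. For a suitable $q=\varepsilon^{-O(1)}$, Lemma 2 gives $|\varphi(Z\Phi(x))-\tilde f(x')|\le\varepsilon/4$. Hence

$$
|\varphi(Z\Phi(x))-f(x)|\le3\varepsilon/4 .
$$

For large $C$, the assumption on $r$ implies the hypotheses of Lemmas 9 and 10, which supply the staircases and the decoder. It remains to evaluate $\Phi$.

*The gates.* The formula now consists of $O(n^2)$ affine maps, products, exponentials, absolute values and recursions (3). No division is needed, since $1/z_\ell(t)$ is an exponential. Because $0\le S_\ell\le r$, all arguments of exponentials are polynomially bounded in $r$, even at unsafe points. All values are therefore moderate, and so are the Lipschitz constants of all gates near them.

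We replace products, exponentials and absolute values by affine maps and $L$, using polarization and

$$
z^2\approx\frac{L(1+\delta z)+L(1-\delta z)-2L(1)}{\delta^2L''(1)},\qquad e^z\approx\frac{L(z+\log\delta)}{\delta},\qquad|z|\approx z\big(2L(z/\delta)-1\big).
$$

Each error is at most a moderate multiple of $\delta$. The remaining gates are provided by Lemmas 6–8. Before each use of Lemma 7 or 8, a linear layer sets the required contents and activations.

*The input.* If $x_i$ lies in row $\rho$ of an input pose, a linear layer copies the column containing it into a capsule with third column $e_\rho$. Lemma 7 then gives $L(\delta x_i)$, and $x_i=(4L(\delta x_i)-2)/\delta+O(\delta)$.

*The accuracies.* Each stage was analysed for exact inputs. By Lemma 1, a stage with moderate parameters amplifies small errors in its input contents and log-activations by a moderate factor. This factor does not depend on the scales $c$, because undoing a scale leaves the votes unchanged. We can therefore choose the values of $\delta$ from the last stage to the first, each with $1/\delta$ moderate, so that the total error is at most $\varepsilon/4$. The number of stages depends only on $n$, so all parameters are moderate. ∎

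## 4 Lower bounds for RBA and EM-routing

In this section we show that the iterations are necessary, and that Theorem 2 uses almost as few as possible. We fix an arbitrary architecture for either algorithm, allow biases everywhere, and consider the activation of one output capsule.

### 4.1 A bounded number of iterations

The following is the capsule analogue of [11, Theorem 5].

**Lemma 11.** *For every $r$ there is a $k$ such that no choice of parameters, with at most $r$ iterations, approximates $\sin^2(kx_1)$ within $\frac13$ on $Q$.*

*Proof.* For a fixed number of iterations, the activation $a$ is definable in the real exponential field, jointly in the parameters and the input. This structure is o-minimal [18]. In an o-minimal structure, the members of a definable family have a uniformly bounded number of connected components [19]. Apply this to the sets $\{t\in[-1,1]:a(te_1)>\frac12\}$. Approximating $\sin^2(kx_1)$ would force their number of components to grow with $k$. ∎

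### 4.2 The optimal rate

We use Theorem 2.2 of Goldberg and Jerrum [17]. Suppose that membership in a class of sets with $k$ real parameters is expressed by a Boolean formula in $s$ polynomial equalities and inequalities. If these have degree at most $d$ in the parameters and the point, then the VC dimension is at most $2k\log_2(8eds)$.

**Lemma 12.** *Let $U\ge3$, $0<\xi\le\frac13$ and $\Lambda=\log(U/\xi)$. On $[-U,U]$, each of the three one-variable functions of Lemma 1, and also $\sqrt{\max(t,0)}$, is within $\xi$ of a piecewise polynomial with $O(\Lambda)$ pieces of degree $O(\Lambda)$.*

*Proof.* For $t<-\Lambda$, replace $e^t$ and $\log(1+e^t)$ by 0. For $t>\Lambda$, replace $\log(1+e^t)$ by $t$. Cut the remaining nonconstant parts of these two functions into intervals of length at most 1. Replace the square root by 0 below $\xi^2$, and cut the nonconstant parts of the square root and the logarithm into dyadic intervals.

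On each interval, the function extends analytically to the concentric disc whose radius is the length of the interval, and it is $O(U)$ there. By Cauchy's estimate, its Taylor polynomial of degree $m$ has error $O(U2^{-m})$ on the interval. ∎

**Theorem 3.** *For every architecture there is $c>0$ with the following property. Let $r\ge2$, $B\ge3$ and $0<\varepsilon\le\frac14$. Suppose that every 1-Lipschitz $f:Q\to[0,1]$ can be approximated within $\varepsilon$ with at most $r$ iterations and parameters bounded by $B$. Then*

$$
r\,\log\big(r\log(B/\varepsilon)\big)\ \ge\ c\,\varepsilon^{-n}.
$$

*Proof.* In the computation of Lemma 1, replace each non-polynomial operation as in Lemma 12. A norm is replaced by the approximate square root of a sum of squares. With $U=(rB)^{O(1)}$ and $\xi=\frac\varepsilon2(rB)^{-C'r}$, the modified output $\tilde a$ is within $\varepsilon/2$ of the true activation. Here $\Lambda=O(r\log(rB/\varepsilon))$.

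There are $\Lambda^{O(r)}$ ways to choose one piece for each operation. For each choice, all intermediate values are polynomials of degree $\Lambda^{O(r)}$ in the parameters and the input. The condition $\tilde a>\frac12$ is thus a Boolean formula in $\Lambda^{O(r)}$ polynomial conditions of degree $\Lambda^{O(r)}$. This remains true if the number of iterations, at most $r$, is treated as one more parameter. The number of parameters is fixed, so by [17] the sets $\{x:\tilde a(x)>\frac12\}$ have VC dimension

$$
O(r\log\Lambda)=O\big(r\log(r\log(B/\varepsilon))\big).
$$

On the other hand, $Q$ contains a grid of at least $(2\varepsilon)^{-n}$ points with spacing $4\varepsilon$. Every assignment of the values $\frac12\pm2\varepsilon$ to these points extends to a 1-Lipschitz function $Q\to[0,1]$. The corresponding $\tilde a$ is within $3\varepsilon/2$ of that function, so it lies on the prescribed side of $\frac12$ at every grid point. The grid is therefore shattered. ∎

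**Corollary 1.** *Take the architecture and the constant $C$ of Theorem 2. Let $E(r)$ be the worst-case error of best approximation over 1-Lipschitz $f:Q\to[0,1]$, with $r$ iterations and parameters bounded by $\exp(r^C)$. There are constants $c',c''>0$ such that, for all large $r$,*

$$
c'\,(r\log r)^{-1/n}\ \le\ E(r)\ \le\ c''\,(r/\log r)^{-1/n}.
$$

*The lower bound holds, with its own $c'$, for every fixed RBA or EM architecture and every fixed $C$.*

*Proof.* The upper bound is Theorem 2 with $K=\lceil4/\varepsilon\rceil$. For $\varepsilon=c'(r\log r)^{-1/n}$ and $B=\exp(r^C)$, the left side in Theorem 3 is at most $(C+2)\,r\log r$ for large $r$. The inequality of that theorem therefore fails if $c'$ is small. ∎

## 5 Conclusion

The sign symmetry found by Peer et al. [1] is the only constraint on the poses that a bias-free RBA output capsule can approximate, even when the architecture is frozen. With their bias terms, both routing algorithms become universal at fixed size. Lemma 11 shows that the routing iterations are responsible for this. For EM-routing with parameters bounded by $\exp(\mathrm{poly}(r))$, the optimal error on Lipschitz functions is $r^{-1/n}$ up to logarithmic factors.

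These results concern representation only. The constructions need many iterations and large, finely tuned parameters, and we make no claim that training finds them. Two questions remain open. For RBA, our construction uses a number of iterations exponential in the number $D$ of grid cells, while the lower bound is only about $\varepsilon^{-n}$. For both algorithms, we do not know whether the exponent in Theorem 3 persists with no bound on the parameters.
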